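# Which vector fields are non-mixing fields of the three-inputs controlled Schrödinger equation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-mixing field of Chittaro and Mason selects the control paths along which two adjacent levels of a bilinear Hamiltonian with three inputs do not mix. We ask which vector fields arise in this way. If the levels meet only conically, the field is radial in suitable analytic coordinates near each intersection, and elsewhere it is locally a cross product of analytic fields. We prove the converse on compact convex control sets, for fields whose components have no common factor, a restriction that cannot be dropped. Each such field is exactly the non-mixing field of the two lowest levels of a bounded Hamiltonian on an infinite dimensional space. Every cross product of two polynomial fields is realized on all of $\mathbb R^3$, up to a positive factor, by matrices. Knotted limit cycles and strange attractors occur stably, both for matrices and for electromagnetic Hamiltonians. Four levels suffice for an attracting cycle.

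## 1 Introduction

Consider the bilinear Schrödinger equation

$$i\frac{d\psi}{dt}=H(u(t))\psi,\qquad H(u)=H_0+u_1H_1+u_2H_2+u_3H_3. \tag{1}$$

Slow controls nearly preserve the populations of the energy levels, but a passage through a conical intersection can redistribute them. At control speed $\varepsilon$, the general error bound for this operation is of order $\sqrt\varepsilon$. It improves to order $\varepsilon$ on paths along which the two eigenstates involved satisfy $\langle\phi_0,\dot\phi_1\rangle=0$. This was shown by Boscain, Chittaro, Mason and Sigalotti [5] for real Hamiltonians with two inputs, and by Chittaro and Mason [8] for (1). These paths are the integral curves of the *non-mixing field*.

The results on this field in [8, Section 4] are local. Up to time reversal, the curves near a conical intersection reach it in finite time, from every direction, and are smooth up to their endpoint. A numerical example there also shows how the flow can reveal the position of the intersections. The same direction is followed by the iteration of Berkolaiko and Parulekar [4], who identify it with a Newton step and prove local quadratic convergence. We know of no description of the possible global dynamics.

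One could expect these dynamics to be rigid, because the whole field is determined by four constant operators. For a two-level system its trajectories are straight. Even for a nonlinear family of $2\times2$ matrices it is the Newton field of Branin [6] and Smale [19], which has two first integrals and no attracting cycle.

We show instead that, apart from a degenerate case, all constraints are local. The results are the following.

- On a compact convex set, we characterize the non-mixing fields with conical intersections among the fields whose components have no common factor (Theorem 5.1). For instance, every analytic field without zeros occurs, with its time parametrization. The Hamiltonians are bounded and infinite dimensional.
- The main tool is an exact reduction to the bilinear case. On such a set, every analytic family of Hermitian matrices is, after a scalar shift, the low-energy part of a Hamiltonian of the form (1) (Theorem 4.2).
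- Every cross product of two polynomial fields is realized globally, up to a positive factor, by matrices of explicit size (Theorem 6.1).
- The flow is not a global method for finding intersections. It may enter a ball containing exactly one conical intersection while nearly all of the ball is attracted to a knotted cycle. This happens stably for matrices and for the electromagnetic Hamiltonians of [8, Appendix B] (Corollary 5.3).

The closest result to Theorem 4.2 that we know is the universal approximation theorem for affine matrix families of Cook et al. [10]. Our realization is exact, and it also prescribes the Berry connection, on which the non-mixing field depends. The proofs borrow the kernel eigenvectors of Cowen and Douglas [11], the hereditary calculus of Agler [1], the universal connections of Narasimhan and Ramanan [15], and Serre's construction of a bundle as an extension [17]. Building a stable dynamical structure and then approximating it is the scheme used by Enciso and Peralta-Salas [12] for fluids.

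Section 2 fixes the setting, and Section 3 derives the local constraints. Section 4 constructs Hamiltonians with prescribed lowest levels. Section 5 proves the characterization and its dynamical consequences. Section 6 treats matrices, and Section 7 collects final remarks. The approximation arguments are in Appendix A.

## 2 Notations and preliminary results

Hilbert scalar products are antilinear in the first argument, and $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ are the Pauli matrices. We write $\partial_j=\partial/\partial u_j$. The adjugate of a matrix $L$ is $\operatorname{adj}L$. Throughout, $K\subset\mathbb R^3$ is compact and convex with nonempty interior. *Analytic on $K$* means real analytic on a neighborhood of $K$.

### 2.1 General setting

We use the hypotheses of [8], specialized to a pair of levels.

**(H0)** The operators $H_0,\dots,H_3$ are self-adjoint on a separable complex Hilbert space, and $H_1,H_2,H_3$ are $H_0$-bounded with relative bound zero.

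**(H1)** For $u$ near $K$, an interval depending continuously on $u$ contains two eigenvalues $\lambda_0(u)\le\lambda_1(u)$, counted with multiplicity, and stays uniformly away from the rest of the spectrum.

When we speak of the *two lowest levels*, we mean that (H1) holds and that the rest of the spectrum lies above them. We call $H$ *bounded* if $H_0,\dots,H_3$ are bounded.

**Definition 2.1** ([8]). Where $\lambda_0<\lambda_1$, let $\phi_0,\phi_1$ be normalized eigenstates and set $m_j=\langle\phi_0,H_j\phi_1\rangle$. The *non-mixing field* is

$$\mathcal X=\frac{m\times\bar m}{2i}=\operatorname{Im}m\times\operatorname{Re}m. \tag{2}$$

The spectral projection $P(u)$ of the pair is analytic, also as an operator into the domain of $H_0$. Parallel transport [13] along the segments issuing from a point of $K$ gives analytic isometries $\Phi(u)$ from $\mathbb C^2$ onto $\operatorname{Ran}P(u)$.

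**Definition 2.2.** For any analytic family $\Phi$ of such isometries, write

$$\Phi^*H\Phi=e+h\cdot\sigma,\qquad \Phi^*\partial_j\Phi=i\theta_j-\tfrac i2\,a_j\cdot\sigma,$$

with $e,\theta_j\in\mathbb R$ and $h,a_j\in\mathbb R^3$. The map $h$ and the $\mathbb R^3$-valued one-form $a=\sum a_j\,du_j$ are called *band data* of the pair.

We have $\lambda_1-\lambda_0=2|h|$. The intersections are therefore the zeros of $h$. An intersection is *conical*, meaning that the gap opens linearly in every direction, exactly when $dh$ is invertible there.

### 2.2 Three classical theorems

*Poincaré's theorem* [2, Chapter 5]. An analytic vector field that vanishes at a point, with linear part $\pm\mathrm{id}$, becomes $\dot x=\pm x$ in suitable analytic coordinates.

*Cartan's theorems A and B* [7]. Let $\mathcal S$ be a coherent real analytic sheaf on a convex open set $U\subset\mathbb R^3$, for instance a locally free sheaf of finite rank. Then its global sections generate every stalk, and $H^1(U,\mathcal S)=0$.

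*Skoda's division theorem* [18, Théorème 1, with $n=p=3$ and $\alpha=5/4$]. Let $\mathcal O\subset\mathbb C^3$ be open and pseudoconvex, and let $u\in\mathcal O$. If $f$ is holomorphic and $\int_{\mathcal O}|f|^2|z-u|^{-7}<\infty$, then $f=\sum_j(z_j-u_j)f_j$ with $f_j$ holomorphic and $\int_{\mathcal O}|f_j|^2|z-u|^{-5}<\infty$.

## 3 Local properties of the non-mixing field

The next formula expresses the Newton direction of [4] in a moving frame.

**Lemma 3.1.** *Let $L=dh+a\times h$ be the matrix with columns $L_j=\partial_jh+a_j\times h$. Then*

$$\mathcal X=-\frac{(\operatorname{adj}L)\,h}{|h|},\qquad\text{that is,}\qquad \det(\mathcal X,v,w)=-\frac{h\cdot(Lv\times Lw)}{|h|}. \tag{3}$$

**Proof.** Differentiate $H\Phi=\Phi(e+h\cdot\sigma)$ and multiply by $\Phi^*$. This gives

$$\Phi^*H_j\Phi=\partial_je+\partial_jh\cdot\sigma+[\Phi^*\partial_j\Phi,h\cdot\sigma]=\partial_je+L_j\cdot\sigma.$$

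A constant change of frame rotates $h$ and all the $L_j$ together and leaves (3) unchanged. We may thus assume $h=(0,0,|h|)$ at the point considered. Then $m_j=(L_j)_1+i(L_j)_2$. By (2), the first component of $\mathcal X$ is $-(L_2\times L_3)_3$, and the others follow cyclically. $\square$

**Proposition 3.2.** *Near a conical intersection $\bar u$ there are analytic coordinates $x$, centered at $\bar u$, in which $\lambda_1-\lambda_0=2|x|$ and the non-mixing field is $\dot x=-(\det L)\,x/|x|$. Moreover $\det L\ne0$ there.*

**Proof.** The matrix $L(\bar u)=dh(\bar u)$ is invertible. Hence $L^{-1}h$ is an analytic field with linear part $\mathrm{id}$ at $\bar u$, and it equals $\sum x_j\partial_{x_j}$ in suitable coordinates. Since $d|h|^2(v)=2h\cdot Lv$, the derivative of $|h|^2$ along this field is $2|h|^2$. Thus $|h|^2$ is a positive definite quadratic form in $x$. A linear change of coordinates makes it $|x|^2$, and (3) concludes the proof. $\square$

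In particular, the incoming curves of [8] join in pairs into analytic curves through the intersection.

Now let $Z\subset K$ be finite, let $U$ be a convex open neighborhood of $K$, and let $X$ be a vector field on $U\setminus Z$. Consider the following conditions.

**(C1)** Near each point of $U\setminus Z$, $X$ is the cross product of two analytic vector fields.

**(C2)** Near each point of $Z$, in some analytic coordinates centered there, $X$ is $\dot x=\rho(x)\,x/|x|$ with $\rho$ analytic and nowhere zero.

**(N)** At each zero of $X$, the germs of its three components have no common non-invertible analytic factor.

**Remark 3.3.** Let $X$ be analytic. If it is orthogonal to an analytic field $Y$ without zeros, then $X=Y\times(X\times Y)/|Y|^2$. Hence (C1) is automatic where $X\ne0$.

At a zero of $Y\times W$, a constant change of the pair $(Y,W)$ makes $W$ vanish. The differential is then $Y\times dW$, of rank at most two. So (C1) excludes nondegenerate equilibria.

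At a zero where $dX$ has rank two, (N) holds, because a common factor would force the rank to be at most one. If moreover the zero lies on a curve of zeros, one component of $X$ belongs to the ideal generated by the other two. This provides a field $Y$ as above, so (C1) holds too.

## 4 Bilinear Hamiltonians with prescribed lowest levels

### 4.1 Exact reduction of an analytic family

Let $\mathcal O_\delta=\{z\in\mathbb C^3:\operatorname{dist}(z,K)<\delta\}$, a bounded convex set. Let $\mathcal B$ be the space of square integrable holomorphic functions on $\mathcal O_\delta$. For $u\in K$ define $k_u\in\mathcal B$ by $\langle k_u,f\rangle=f(u)$, and put $\hat k_u=k_u/\|k_u\|$.

The vectors $k_u$ depend analytically on $u$. They span a dense subspace, because a holomorphic function vanishing on $K$ is zero. The conjugation $f\mapsto\tilde f$, where $\tilde f(z)=\overline{f(\bar z)}$, fixes each $k_u$. Hence $\langle k_v,k_u\rangle$ is real and

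$$\langle\hat k_u,\partial_j\hat k_u\rangle=0. \tag{4}$$

Let $M_f$ denote multiplication by a bounded holomorphic function $f$, so that $M_f^*k_u=\overline{f(u)}k_u$. Set

$$D_j=M_{z_j}^*,\qquad Q(u)=\sum_j(D_j-u_j)^*(D_j-u_j).$$

Then $Q(u)k_u=0$, and $Q(u)-|u|^2$ is affine in $u$.

**Lemma 4.1.**

(i) *There is $c>0$ such that $Q(u)\ge c$ on $k_u^\perp$ for all $u\in K$.*

(ii) *If $g$ is holomorphic on $\mathcal O_{4\delta}\times\mathcal O_{4\delta}$, there is a bounded operator $T$ on $\mathcal B$ such that $\langle k_v,Tk_u\rangle=g(v,u)\langle k_v,k_u\rangle$ for $u,v\in K$.*

**Proof.** (i) We have $Q(u)=RR^*$, where $R:\mathcal B^3\to\mathcal B$ sends $(f_j)$ to $\sum(z_j-u_j)f_j$. If $f\in\mathcal B$ vanishes at $u$, then $|f|^2|z-u|^{-7}$ is integrable, since the real dimension is six. By Skoda's theorem the range of $R$ is the closed subspace $k_u^\perp$. Therefore $Q(u)+\langle\hat k_u,\cdot\rangle\hat k_u$ is positive and invertible. It is norm continuous in $u$, so its lower bound is uniform on $K$.

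(ii) Let $(e_n)$ be an orthonormal basis of the square integrable holomorphic functions on $\mathcal O_{3\delta}$. Expand $g(z,w)=\sum e_n(z)b_n(w)$, with $\sum\|b_n\|_{L^2(\mathcal O_{3\delta})}^2<\infty$. The mean value inequality gives

$$\|M_f\|\le\sup_{\mathcal O_\delta}|f|\le C\|f\|_{L^2(\mathcal O_{2\delta})}.$$

The function $\sum|e_n|^2$ is bounded on $\mathcal O_{2\delta}$. Hence both $\sum\|M_{e_n}\|^2$ and $\sum\|M_{\tilde b_n}\|^2$ are finite. The series $T=\sum M_{e_n}M_{\tilde b_n}^*$ converges in norm and has the required matrix elements. $\square$

**Theorem 4.2.** *Let $G(u)$ be a family of Hermitian $n\times n$ matrices, analytic on $K$. There are a bounded Hamiltonian (1) on a separable space $\mathcal H$, a constant $\Lambda>0$ and analytic isometries $\Psi(u):\mathbb C^n\to\mathcal H$ such that, for $u\in K$,*

$$H(u)\Psi(u)=\Psi(u)\big(G(u)-\Lambda|u|^2\big),\qquad \Psi^*\partial_j\Psi=0,$$

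*and $H(u)\ge\|G(u)\|+1-\Lambda|u|^2$ on $(\operatorname{Ran}\Psi(u))^\perp$.*

**Proof.** Write $G=\sum_l g^lE_l$, with constant Hermitian matrices $E_l$ and real functions $g^l$. Choose $\delta$ so that all the $g^l$ extend holomorphically to $\mathcal O_{4\delta}$. Let $g$ be one of them, and put

$$g_j(z,w)=\int_0^1\partial_jg\big(tz+(1-t)w\big)\,dt.$$

These functions are symmetric and are real on $K\times K$. The operators $T_j$ associated with them by Lemma 4.1(ii) are therefore self-adjoint.

Set $T_0=M_g^*-\sum T_jD_j$. Then

$$\langle k_v,T_0k_u\rangle=\Big(g(u)-\sum_ju_jg_j(v,u)\Big)\langle k_v,k_u\rangle.$$

The bracket is real. It is symmetric in $u,v$ because $g(u)-g(v)=\sum(u_j-v_j)g_j(v,u)$. Thus $T_0$ is self-adjoint too. The affine family $T_g(u)=T_0+\sum u_jT_j$ satisfies

$$T_g(u)k_u=g(u)k_u.$$

On $\mathcal H=\mathcal B\otimes\mathbb C^n$ define

$$H(u)=\sum_lT_{g^l}(u)\otimes E_l+\Lambda\big(Q(u)-|u|^2\big)\otimes\mathrm{id},\qquad \Psi(u)\xi=\hat k_u\otimes\xi.$$

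This Hamiltonian is affine in $u$ and satisfies the first identity. The second identity is (4). The lower bound follows from Lemma 4.1(i) when $\Lambda$ is large. $\square$

Some correction of $G$ is unavoidable in general, since the sum of the $n$ lowest eigenvalues of an affine family is concave. A scalar shift only changes the global phase of the evolution.

### 4.2 Prescribing the band data

**Theorem 4.3.** *Let $h$ be an $\mathbb R^3$-valued function and $a$ an $\mathbb R^3$-valued one-form, both analytic on $K$. Then $(h,a)$ are band data of the two lowest levels of a bounded Hamiltonian (1).*

**Proof.** We adapt the construction of [15]. For $j,l\in\{1,2,3\}$ set

$$w_{jl\pm}=\frac1{18}\pm\frac{(a_j)_l}{2R},$$

with $R$ so large that these functions are positive near $K$. Let $V(u):\mathbb C^2\to(\mathbb C^2)^{18}$ have the blocks $\sqrt{w_{jl\pm}}\,\exp(\mp\tfrac i2Ru_j\sigma_l)$. The weights sum to one, so

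$$V^*V=\mathrm{id},\qquad V^*\partial_jV=-\tfrac i2\,a_j\cdot\sigma.$$

Apply Theorem 4.2, on a slightly larger convex set, to

$$G=V(h\cdot\sigma)V^*+C(\mathrm{id}-VV^*),\qquad C>\max|h|.$$

The frame $\Phi=\Psi V$ spans the two lowest levels and gives the band data $(h,a)$. $\square$

Thus the non-mixing fields on $K$ are exactly the fields (3), with $h$ and $a$ arbitrary and analytic.

The same freedom holds approximately in two more concrete classes. Fix a bounded Lipschitz domain $\Omega\subset\mathbb R^3$. By an *electromagnetic Hamiltonian* we mean the Dirichlet realization on $L^2(\Omega)$ of

$$(-i\nabla-\mathbf A)^2+V_0+u_1V_1+u_2V_2+u_3V_3, \tag{5}$$

where $\mathbf A$ is an affine vector potential and the $V_j$ are smooth real functions on $\bar\Omega$. These operators belong to the class studied in [8, Appendix B].

**Theorem 4.4.** *Every pair $(h,a)$ analytic on $K$ is a limit, in $C^\infty(K)$, of band data of the two lowest levels of matrix Hamiltonians (1). It is also such a limit for positive constant multiples of electromagnetic Hamiltonians on $\Omega$.*

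The proof is in Appendix A. Multiplying $H$ by $c>0$ multiplies $\mathcal X$ by $c^2$, so it does not change the trajectories.

## 5 Global behavior of the non-mixing field

### 5.1 A characterization result

**Theorem 5.1.** *Assume (H0)–(H1) and that all intersections of the pair in $K$ are conical. Then they form a finite set $Z$, and the non-mixing field satisfies (C1)–(C2) on a neighborhood of $K$.*

*Conversely, let $X$ satisfy (C1), (C2) and (N). Then there is a bounded Hamiltonian (1) whose two lowest levels intersect in $K$ exactly at the points of $Z$, conically, and whose non-mixing field equals $X$ on $K\setminus Z$.*

**Proof.** The first part follows from (2) and Proposition 3.2. For the second, by Theorem 4.3 it suffices to write $X$ in the form (3), with $h$ vanishing exactly on $Z$ and $dh$ invertible there.

*Step 1: a plane bundle on $U\setminus Z$.* Let $\omega$ be the two-form $\det(X,\cdot,\cdot)$. By (C1), locally $\omega=\alpha\wedge\beta$ with analytic one-forms $\alpha,\beta$. By (N), $\omega$ is nonzero on a dense set, so $\alpha$ and $\beta$ are independent over the meromorphic functions.

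Let $\gamma$ be a germ of analytic one-form with $\gamma(X)=0$. Then $\gamma=p\alpha+q\beta$ with $p,q$ meromorphic. The forms $p\omega=\gamma\wedge\beta$ and $q\omega=\alpha\wedge\gamma$ are analytic. By unique factorization and (N), $p$ and $q$ are analytic.

The analytic one-forms annihilating $X$ are therefore the sections of a rank two bundle $N$ on $U\setminus Z$, with local frames $(\alpha,\beta)$. This holds also at the zeros of $X$, where the natural map $N\to T^*U$ is not injective on the fibre. The transition matrices have determinant one, so $N$ is oriented.

*Step 2: extension over $Z$.* Around the points of $Z$ take disjoint coordinate balls as in (C2). Replacing $x$ by $-x$ if necessary, assume $\rho\det(\partial u/\partial x)>0$. The three components of $\nu=x\times dx$ generate $N$ on the punctured ball.

Glue the trivial bundle $\mathbb R^3$ on the ball to the bundle $\mathbb R\oplus N$ on $U\setminus Z$ by the isomorphism

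$$\xi\longmapsto\big(\xi\cdot x/|x|^2,\ \xi\cdot\nu\big).$$

It preserves orientation. Indeed, at $x=(0,0,r)$ with $r>0$, the form $\nu_1\wedge\nu_2=r^2dx_1\wedge dx_2$ is a positive multiple of $\omega$.

We obtain an oriented analytic bundle $E$ of rank three on $U$. It has a section $s$, equal to $(1,0)$ off $Z$ and to $x$ on the balls. It also has a bundle map $\pi:E\to T^*U$, given by the projection to $N$ off $Z$ and by $\xi\mapsto\xi\cdot\nu$ on the balls. Clearly $\pi(s)=0$.

*Step 3: a global frame.* Let $\mathcal I$ be the ideal sheaf generated by $|x|^4$ on the balls and by $1$ off $Z$. Let $\mathcal E$ be the sheaf of analytic sections of $E$. The sheaf $\mathcal{IE}$ is locally free. By Cartan's theorem B, there are global sections $e_1',e_2',e_3'$ of $E$ congruent modulo $|x|^4$ to the standard frame at every point of $Z$.

Since $U$ is contractible, $E$ has a continuous positive frame. Since $GL_3^+(\mathbb R)$ is connected, we may take this frame equal to $(e_l')$ near $Z$. Its differences from the $e'_l$ vanish near $Z$. By Cartan's theorem A, on $K$ these differences are combinations of finitely many global sections of $\mathcal{IE}$ with continuous coefficients.

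Approximate the coefficients uniformly by polynomials and shrink $U$. We get an analytic frame $(e_1,e_2,e_3)$ that is still standard modulo $|x|^4$ at $Z$.

*Step 4: the band data.* Define $h$ by $s=\sum h_le_l$, and put $\mu=(\pi(e_1),\pi(e_2),\pi(e_3))$. Then $h$ vanishes exactly on $Z$, and $h\cdot\mu=0$.

Near a point of $Z$ we have $h\equiv x$ and $\mu\equiv x\times dx$ modulo $|x|^4$. It follows that $dh$ is invertible there, that $|h|/|x|$ is analytic and positive, and that $\mu-h\times dh$ is divisible by $|x|^2$. Hence

$$a=\frac{\mu-h\times dh}{|h|^2}$$

is analytic on $U$. Since $h\cdot a=0$, the matrix $L=dh+a\times h$ satisfies $h\times Lv=\mu(v)$ for every $v$.

Let $X'$ be the field (3) defined by $(h,a)$. The identity $(h\times p)\times(h\times q)=(h\cdot(p\times q))h$ gives

$$\det(X',v,w)=-|h|^{-3}\,h\cdot\big(\mu(v)\times\mu(w)\big).$$

Off $Z$, write locally $\mu=c\,\alpha+c'\beta$ with analytic $\mathbb R^3$-valued functions $c,c'$. Both are orthogonal to $h$. They are independent at every point, because $E\to N$ is onto. Therefore $X'=fX$, where

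$$f=-|h|^{-3}\,h\cdot(c\times c')$$

is analytic and nowhere zero. The local definitions of $f$ agree, since $X\ne0$ on a dense set.

*Step 5: the time parametrization.* Near $\bar u\in Z$, the analytic field $(\operatorname{adj}L)h$ is radial in the coordinates $x$, and its linear part is $\det L(\bar u)\,\mathrm{id}$. It thus has the form $\dot x=g(x)x$ with $g$ analytic and $g(0)\ne0$. Hence $f=-g|x|/(\rho|h|)$ extends analytically to $\bar u$ without vanishing.

Keep $a$ and replace $h$ by $\kappa h$, where $\kappa$ is analytic and nowhere zero. Then $L$ becomes $\kappa L+h\,d\kappa$, so (3) is multiplied by $\kappa|\kappa|$. The choice $\kappa=\operatorname{sgn}(f)|f|^{-1/2}$ gives exactly $X$. $\square$

**Remark 5.2.** Condition (N) cannot be omitted. On the ball of radius two, $X=(|u|^2-1)u/|u|$ satisfies (C1)–(C2). Suppose that it has the form (2). On the unit sphere, $\operatorname{Re}m$ and $\operatorname{Im}m$ are linearly dependent, and by continuity they are tangent to the sphere. They never vanish together, since $X$ vanishes only to first order. Their span does not depend on the phases of the eigenstates. It is therefore a continuous tangent line field on $S^2$, which is impossible.

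### 5.2 Trajectories that miss the conical intersection

Combine polynomial approximation with Theorems 5.1 and 4.4. It follows that every smooth field without zeros on $K$ is a $C^\infty$ limit of non-mixing fields of matrices, and also of constant multiples of non-mixing fields of electromagnetic Hamiltonians. We now add an intersection.

**Corollary 5.3.** *Let $K$ be the closed unit ball and let $\mathcal T\subset\operatorname{int}K\setminus\{0\}$ be a smooth closed solid torus. There are a matrix Hamiltonian and an electromagnetic Hamiltonian on $\Omega$ whose two lowest levels have the following properties.*

1. *They have exactly one intersection in $K$. It is conical and lies outside $\mathcal T$.*
2. *The non-mixing field has no zeros in $K$ and points inward along $\partial K$ and $\partial\mathcal T$.*
3. *Every trajectory starting in $\mathcal T$ converges to one hyperbolic periodic orbit, isotopic to the core of $\mathcal T$.*

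*Instead of 3, one can require that $\mathcal T$ contain a suspended Plykin attractor. In both cases the properties persist under self-adjoint perturbations of $H_0,\dots,H_3$ of small norm.*

The torus may have any knot type and may fill all but an arbitrarily small part of the volume of $K$.

**Proof.** On $\mathcal T\simeq S^1\times D^2$ take the field $\dot\theta=1$, $\dot y=-y$, or an inward pointing suspension of a Plykin map [14]. Since $S^2$ is simply connected, all nowhere zero fields on a solid torus are homotopic. We can therefore interpolate in a collar of $\mathcal T$ between this field and $-u$ without creating zeros.

Approximate the result in $C^1(K)$ by a polynomial field $Y$ with $Y=-u+O(|u|^2)$. By Poincaré's theorem, $Y$ is $\dot x=-x$ in analytic coordinates near $0$.

Let $\mathcal I$ be as in Step 3 above. Cartan's theorems give a function $q_1$, analytic on $K$, with $q_1\equiv|x|^2$ modulo $|x|^4$. They also give finitely many sections $g_l$ of $\mathcal I$ with no common zero in $K\setminus\{0\}$. For large $C$, the function $q=q_1+C\sum g_l^2$ is positive on $K\setminus\{0\}$. Then $X=Y/\sqrt q$ satisfies (C1), (C2) and (N).

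Let $(h,a)$ be the band data given by Theorem 5.1. The analytic field $-(\operatorname{adj}L)h=|h|X$ is a positive analytic multiple of $Y$. Both this field and $h$ have a single zero, which is nondegenerate. These facts persist under $C^2$-small changes of $(h,a)$, and the two zeros continue to coincide. Transversality to the boundaries also persists, and so do the cycle attracting $\mathcal T$ and the hyperbolic attractor [14].

Theorem 4.4 now gives the two Hamiltonians. Lemma A.1 gives the stability under perturbation. $\square$

## 6 The finite dimensional case

### 6.1 Exact realization of polynomial fields

Here a different construction works on the whole space of controls. We couple two copies of a model system in a way that leaves their ground energies unchanged.

**Theorem 6.1.** *Let $Y,W$ be real polynomial vector fields on $\mathbb R^3$ of degree at most $\ell$. There is a Hamiltonian (1) of dimension $10+\binom{2\ell+5}{3}$ whose two lowest levels are simple and uniformly separated from each other and from the other levels on all of $\mathbb R^3$, and whose non-mixing field is $\kappa\,Y\times W$ for a positive analytic function $\kappa$.*

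**Proof.** Put $\tau=\frac12\big(1+\sqrt{1+4|u|^2}\big)$, $\lambda=1-\tau$ and $y=u/\tau$. The $4\times4$ matrix

$$q(u)=\begin{pmatrix}0&-u^T\\-u&\mathrm{id}\end{pmatrix}$$

has eigenvalues $\lambda,1,1,\tau$ and ground vector $(1,y)$. The point $y$ ranges over the open unit ball, and

$$1/\tau=1-|y|^2,\qquad u_j/\tau=y_j,\qquad \lambda/\tau=-|y|^2. \tag{6}$$

Let $q_d(u)$ be the average of the $d$ copies of $q(u)$ acting on the factors of $\operatorname{Sym}^d\mathbb C^4$. Its lowest eigenvalue is $\lambda$, with eigenvector $\chi_d=(1,y)^{\otimes d}$. Its other eigenvalues are at least $\lambda+\tau/d$. The coordinates of $\chi_d$ are nonzero multiples of the monomials in $y$ of degree at most $d$.

Fix $d=2\ell+2$, $\lambda_0=\lambda$ and $\lambda_1=\lambda+\frac1{2d}$. Define

$$c_j(v,w)=\frac{W_j(w)+iY_j(w)}{\tau(v)\,\tau(w)^{\ell+1}}.$$

There are unique operators $C,B(u):\operatorname{Sym}^d\mathbb C^4\to\operatorname{Sym}^2\mathbb C^4$, with $B$ affine in $u$, such that

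$$\begin{aligned}
\langle\chi_2(v),C\chi_d(w)\rangle&=\sum_j(w_j-v_j)\,c_j(v,w),\\
\langle\chi_2(v),B(u)\chi_d(w)\rangle&=\sum_j\big[(u_j-v_j)\lambda_1(w)+(w_j-u_j)\lambda_0(v)\big]c_j(v,w).
\end{aligned}$$

Indeed, by (6) the right-hand sides are polynomials of degree at most $2$ in $y(v)$ and at most $d$ in $y(w)$. Setting $w=u$, and then $v=u$, we find

$$B(u)\chi_d(u)=\lambda_1(u)\,C\chi_d(u),\qquad B(u)^*\chi_2(u)=\lambda_0(u)\,C^*\chi_2(u). \tag{7}$$

For small $\eta\ge0$ define

$$\Gamma=\begin{pmatrix}\mathrm{id}&\eta C\\ \eta C^*&\mathrm{id}\end{pmatrix},\qquad
S(u)=\begin{pmatrix}q_2(u)&\eta B(u)\\ \eta B(u)^*&q_d(u)+\frac1{2d}\end{pmatrix},\qquad
H^\eta(u)=\Gamma^{-1/2}S(u)\Gamma^{-1/2}.$$

By (7), the vectors $\xi_0=(\chi_2,0)$ and $\xi_1=(0,\chi_d)$ satisfy $S\xi_l=\lambda_l\Gamma\xi_l$. Hence $\Gamma^{1/2}\xi_l$ is an eigenvector of $H^\eta$ with eigenvalue $\lambda_l$ and norm $\|\xi_l\|$.

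For $\eta=0$, the third eigenvalue is at least $\lambda_1+\tau/(2d)$. Since $1+|u|\le2\tau$, we have $\|H^\eta(u)-H^0(u)\|\le C'\eta\,\tau(u)$ with $C'$ independent of $u$. For small $\eta>0$, the third eigenvalue of $H^\eta$ is therefore at least $\lambda_1+\tau/(4d)$ everywhere. So $\lambda_0,\lambda_1$ are the two lowest levels. Finally,

$$m_j=\frac{\langle\xi_0,(\partial_jS)\xi_1\rangle}{\|\chi_2\|\,\|\chi_d\|}=\frac{\eta\,c_j(u,u)}{2d\,\|\chi_2\|\,\|\chi_d\|}.$$

Thus $m$ is a positive analytic multiple of $W+iY$, and (2) concludes the proof. $\square$

**Example.** For $Y=(1-u_2^2,\,0,\,-u_2)$ and $W=(u_1u_2-u_3,\,1,\,u_1)$ one has

$$Y\times W=(u_2,\ u_2u_3-u_1,\ 1-u_2^2).$$

This is the Nosé–Hoover oscillator [16]. Its orbits are exactly the non-mixing curves of a system with 94 levels.

### 6.2 A limit cycle with four levels

In $2\times2$ blocks, set

$$\Sigma=\frac1{\sqrt2}\begin{pmatrix}\sigma_3&\mathrm{id}\\ \mathrm{id}&-\sigma_3\end{pmatrix},\quad
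H_*=\begin{pmatrix}0&0\\0&1\end{pmatrix}\oplus\begin{pmatrix}3&1\\1&2\end{pmatrix},\quad
H_3=\begin{pmatrix}-\sigma_2&(1+i)\sigma_1\\(1-i)\sigma_1&-\sigma_2\end{pmatrix},$$

and let $H_0=\frac12(H_*+\Sigma H_*\Sigma)$, $H_1=H_*-H_0$ and $H_2=i\Sigma H_1$.

**Proposition 6.2.** *The unit circle in the plane $u_3=0$ is a hyperbolic attracting periodic orbit of the non-mixing field of the two lowest levels of this Hamiltonian.*

**Proof.** The involution $\Sigma$ commutes with $H_0,H_3$ and anticommutes with $H_1$. Hence

$$H(r\cos\theta,r\sin\theta,s)=e^{i\theta\Sigma/2}H(r,0,s)e^{-i\theta\Sigma/2}.$$

Let $\phi_0,\phi_1$ be the eigenstates at $(r,0,s)$ and put $\zeta=\langle\phi_0,\Sigma\phi_1\rangle$. The non-mixing condition $\langle\phi_0,\dot H\phi_1\rangle=0$, transported by the rotation, reads

$$m_1\,dr+m_3\,ds+\tfrac i2(\lambda_1-\lambda_0)\,\zeta\,d\theta=0, \tag{8}$$

with coefficients evaluated at $(r,0,s)$.

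At $(1,0,0)$ the Hamiltonian is $H_*$, whose eigenvalues are $0$, $1$ and $(5\pm\sqrt5)/2>1$. There $\phi_0,\phi_1$ are the first two basis vectors, $\zeta=0$ and $m=(-\frac14,0,i)$. So $\mathcal X=(0,-\frac14,0)$, and the circle is a periodic orbit along which $\theta$ decreases.

First order perturbation theory shows that a variation $T$ of $H_*$ produces

$$\sqrt2\,\delta\zeta=2T_{12}+\tfrac15T_{13}-\tfrac35T_{14}-T_{32}+T_{42}.$$

This equals $-\frac7{10}$ for $T=H_1$ and $-\frac85+\frac{12}5i$ for $T=H_3$. The linearization of (8) is therefore

$$\frac d{d\theta}\begin{pmatrix}\delta r\\ \delta s\end{pmatrix}
=\frac1{\sqrt2}\begin{pmatrix}0&-24/5\\7/20&4/5\end{pmatrix}\begin{pmatrix}\delta r\\ \delta s\end{pmatrix}.$$

The trace and the determinant are positive, so the orbit attracts as $\theta$ decreases. $\square$

## 7 Final remarks

Formula (3) locates the source of these phenomena. Along a non-mixing curve, $h/|h|$ is parallel for the connection $d+a\times{}$. If this connection is flat, a change of frame makes $h/|h|$ a first integral, as in [6, 19]. The other levels can give the connection curvature, and Theorem 4.3 shows that affine dependence on the controls places no restriction on it beyond analyticity.

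The controllability theorem of [8] is unaffected, since it uses non-mixing curves only near intersections whose position is known. Corollary 5.3 concerns the use of the flow to find those positions.

We leave two questions open. The first is whether a three-level system can have a periodic non-mixing trajectory. Two levels cannot, and four can. The second is to describe the global obstructions that appear when (N) fails, of which Remark 5.2 gives one.

## Appendix A. Approximation of band data

### A.1 A convergence criterion

For a Hamiltonian bounded below, let $\lambda_0\le\lambda_1\le\lambda_2$ denote its first three min-max values.

**Lemma A.1.** *Let $H^n$ and $H$ be Hamiltonians (1), bounded below and acting on closed subspaces of one Hilbert space. Assume that their control operators are bounded uniformly in $n$, and that the two lowest levels of $H$ satisfy (H1). Suppose that for every $u\in K$:*

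(a) *$\liminf_n\lambda_l^n(u)\ge\lambda_l(u)$ for $l=0,1,2$;*

(b) *for $l=0,1$ there are unit vectors $\psi_l^n\to\phi_l(u)$ in the form domain of $H^n(u)$ whose energies tend to $\lambda_l(u)$.*

*Then the two lowest levels of $H^n$ satisfy (H1) for large $n$, and any band data of $H$ are limits in $C^\infty(K)$ of band data of $H^n$.*

**Proof.** Fix $u\in K$. By (a) and (b), the spectral measure of $\psi_0^n$ concentrates at $\lambda_0$. If $\lambda_1=\lambda_0$, the same holds for $\psi_1^n$. Otherwise (a) shows that $\psi^n_0$ approaches the simple ground state of $H^n(u)$. Then $\psi_1^n$ is asymptotically orthogonal to that state, and its spectral measure concentrates at $\lambda_1$.

By (a) with $l=2$, the spectral subspace of $H^n(u)$ below any fixed point of $(\lambda_1,\lambda_2)$ has dimension exactly two for large $n$. Its projection satisfies $P^n(u)\to P(u)$ and $H^n(u)P^n(u)\to H(u)P(u)$ in norm.

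The control operators are uniformly bounded. The Neumann series for the resolvent therefore extends $P^n$ and $H^nP^n$ to uniformly bounded holomorphic functions on a complex ball around $u$ that does not depend on $n$. By compactness, (H1) holds for large $n$.

These functions converge pointwise on the intersection of the ball with $K$, which contains an open subset of $\mathbb R^3$. By Vitali's theorem they converge with all derivatives near $u$. The frames $\Phi^n=P^n\Phi(\Phi^*P^n\Phi)^{-1/2}$ then give convergent band data. $\square$

In particular, the lemma applies to perturbations of $H_0,\dots,H_3$ that tend to zero in norm.

### A.2 Proof of Theorem 4.4

*Matrices.* Realize $(h,a)$ by Theorem 4.3, and compress the Hamiltonian to an increasing sequence of finite dimensional subspaces with dense union. The min-max principle gives (a). The normalized projections of the eigenstates give (b).

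*Electromagnetic Hamiltonians.* It now suffices to approximate the band data of a matrix Hamiltonian. In the spirit of [9], we obtain the matrices by splitting a degenerate level. On $L^2(\mathbb R^3)$ let

$$\mathcal L=(-i\nabla-\mathbf A)^2+x_3^2-3,\qquad \mathbf A=(-x_2,x_1,0).$$

This is a Landau Hamiltonian plus a harmonic oscillator. Its kernel $\mathcal F$ consists of the square integrable functions $f(x_1+ix_2)e^{-|x|^2/2}$ with $f$ entire, and $\mathcal L\ge2$ on $\mathcal F^\perp$. Let $\Pi$ be the projection onto $\mathcal F$.

The operators $\Pi V\Pi$, with $V\in C_c^\infty(\mathbb R^3,\mathbb R)$, are norm dense among the compact self-adjoint operators on $\mathcal F$. We recall the argument of [3]. If $\kappa_x$ are the reproducing kernels of $\mathcal F$, then $\Pi V\Pi=\int V(x)\langle\kappa_x,\cdot\rangle\kappa_x\,dx$, which is compact. A self-adjoint trace class operator $S$ annihilating all these operators satisfies $\langle\kappa_x,S\kappa_x\rangle=0$ for all $x$. Up to Gaussian factors, $\langle\kappa_x,S\kappa_{x'}\rangle$ is holomorphic in $x_1+ix_2$ and antiholomorphic in $x_1'+ix_2'$. Hence $S=0$, and the Hahn–Banach theorem gives the density.

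We now apply Lemma A.1 three times.

First, subtract a constant from the matrix Hamiltonian so that it is at most $-1$ on $K$. Let it act on a subspace of $\mathcal F$ and extend it by zero. Approximate its four coefficients in norm by operators $\Pi V_j\Pi$, and write $V=V_0+\sum u_jV_j$.

Second, consider $t\mathcal L+V$ as $t\to\infty$. The eigenstates of $\Pi V\Pi$ on $\mathcal F$ give (b). Condition (a) follows from the inequality, on $\mathcal F\oplus\mathcal F^\perp$,

$$t\mathcal L+V\ \ge\ \big(\Pi V\Pi-t^{-1/2}\|V\|^2\big)\oplus\big(2t-\|V\|-t^{1/2}\big).$$

Third, fix a large $t$, translate $\Omega$ so that it contains $0$, and take the Dirichlet realization of $t\mathcal L+V$ on $R\Omega$ as $R\to\infty$. The min-max principle gives (a). Condition (b) holds because $C_c^\infty(\mathbb R^3)$ is a form core.

A dilation identifies this last operator with $tR^{-2}$ times a Hamiltonian of the form (5) on $\Omega$. $\square$

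## References

[1] J. Agler, The Arveson extension theorem and coanalytic models, *Integral Equations Operator Theory* 5 (1982).

[2] V. I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*, Springer, 1988.

[3] C. A. Berger, L. A. Coburn, Heat flow and Berezin–Toeplitz estimates, *Amer. J. Math.* 116 (1994).

[4] G. Berkolaiko, A. Parulekar, Locating conical degeneracies in the spectra of parametric self-adjoint matrices, arXiv:2001.02753.

[5] U. Boscain, F. Chittaro, P. Mason, M. Sigalotti, Adiabatic control of the Schrödinger equation via conical intersections of the eigenvalues, *IEEE Trans. Automat. Control* 57 (2012); arXiv:1102.3063.

[6] F. H. Branin, Widely convergent method for finding multiple solutions of simultaneous nonlinear equations, *IBM J. Res. Develop.* 16 (1972).

[7] H. Cartan, Variétés analytiques réelles et variétés analytiques complexes, *Bull. Soc. Math. France* 85 (1957).

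[8] F. C. Chittaro, P. Mason, Approximate controllability via adiabatic techniques for the three-inputs controlled Schrödinger equation, arXiv:1502.06814.

[9] Y. Colin de Verdière, Construction de laplaciens dont une partie finie du spectre est donnée, *Ann. Sci. École Norm. Sup.* 20 (1987).

[10] P. Cook, D. Jammooa, M. Hjorth-Jensen, D. D. Lee, D. Lee, Parametric matrix models, arXiv:2401.11694.

[11] M. J. Cowen, R. G. Douglas, Complex geometry and operator theory, *Acta Math.* 141 (1978).

[12] A. Enciso, D. Peralta-Salas, Knots and links in steady solutions of the Euler equation, *Ann. of Math.* 175 (2012).

[13] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.

[14] A. Katok, B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*, Cambridge University Press, 1995.

[15] M. S. Narasimhan, S. Ramanan, Existence of universal connections, *Amer. J. Math.* 83 (1961).

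[16] H. A. Posch, W. G. Hoover, F. J. Vesely, Canonical dynamics of the Nosé oscillator: stability, order, and chaos, *Phys. Rev. A* 33 (1986).

[17] J.-P. Serre, Sur les modules projectifs, *Séminaire Dubreil–Pisot* 14 (1960/61).

[18] H. Skoda, Application des techniques $L^2$ à la théorie des idéaux d'une algèbre de fonctions holomorphes avec poids, *Ann. Sci. École Norm. Sup.* 5 (1972).

[19] S. Smale, A convergent process of price adjustment and global Newton methods, *J. Math. Econom.* 3 (1976).
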